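# Bayesian Estimators Need $2^{\Omega(m^2)}$ Parameters to Beat Half of the Copeland Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many parameters a finite statistical framework needs if its Bayesian estimator (BE) is to elect an alternative of high Copeland score, among $m$ alternatives and for electorates of every size. We find a sharp threshold. Half of the maximum score can be guaranteed with $m2^{m-1}$ parameters, and every fixed positive fraction requires $2^{\Omega(m)}$. Every fixed fraction above one half requires $2^{\Omega(m^2)}$, whatever the model, prior and loss function. Refining Copeland requires $2^{\binom m2-O(m\log m)}$ parameters, so Condorcet's model is nearly the smallest possible. We also show that Condorcet's model, with its usual normalization over tournaments, yields a refinement of Copeland$_\alpha$ for every $\alpha\in[0,1]$. Under that convention, this answers the Copeland part of a question of Xia.

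## 1 Introduction

A Bayesian estimator turns a statistical model and a loss function into a voting rule. Xia [13] showed that two classical rules have refinements of this form. For maximin he used a model with $m(m-1)$ parameters. For Copeland$_{0.5}$ he used Condorcet's model, which has one parameter for each of the $2^{\binom m2}$ tournaments. He asked whether Copeland$_\alpha$ has such a refinement for $\alpha\notin\{0.5,1\}$. That question, and the gap between the two model sizes, lead to the following.

**Q1.** How small can a framework be if its BE refines Copeland?

**Q2.** How much of the maximum Copeland score can a smaller framework guarantee?

**Our Contributions.** Let $N=\binom m2$ and let $K$ be the number of parameters. Table 1 summarizes our answers.

| Guarantee for every winner | Necessary $\log_2K$ | Sufficient $\log_2K$ |
|---|---|---|
| Fraction $\lambda$ of the maximum score, for fixed $0<\lambda\le\frac12$ | $\Omega(m)$ (Thm. 3) | $m-1+\log_2m$ (Thm. 5) |
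| Fraction $\frac12+\varepsilon$ | $\Omega(\varepsilon^3m^2)-O(m\log m)$ (Thm. 1) | $N$ (Thm. 4)† |
| Additive error $\Delta\le m-1$ | $N-m(3\Delta+14+\log_2m)$ (Thm. 2) | $N-m\lfloor\Delta/2\rfloor$ (Prop. 1)† |
| Refines Copeland$_\alpha$, for any $\alpha$ | $N-m(14+\log_2m)$ (Thm. 2) | $N$ (Thm. 4)† |

Table 1: Summary of results. Entries marked † use vote distributions normalized over tournaments, like Xia's Copeland$_{0.5}$ result. The lower bounds hold under either normalization.

The main result is the jump at one half. It has a consequence for two classes studied in [13]: Mallows' model with fixed dispersion, and the neutral frameworks with parameter connectivity, for which Xia proved minimaxity. No choice of loss function lets either class guarantee more than a $\frac12+o(1)$ fraction of the maximum score (Corollary 1).

The lower bounds apply to arbitrary real losses and arbitrary vote distributions. They concern finite parameter spaces, and they use the fact that a single framework must serve all numbers of voters.

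The proof of the main result has two steps. First we give a random sparse set of pairwise contests very large margins. On the remaining contests, a small framework collapses to a fixed tree of nested sets of alternatives, in which each branching depends on few contests. Then we show that no such tree can beat one half.

**Related Work and Discussions.** Conitzer and Sandholm [3] showed that Copeland is not a maximum likelihood estimator. Pivato [9] studied wider classes of estimators, and Azari Soufiani et al. [1] introduced the frameworks used here. The closest earlier result is Theorem 8 of [13], which obtains a refinement of Copeland$_{0.5}$ from $2^N$ parameters. Our Theorem 4 extends it by using exponential utility [10], together with the posterior factorization from [1, 4, 13]. We know of no earlier lower bound on the size of a framework that refines or approximates Copeland.

Fischer et al. [5] studied approximation of the maximum Copeland score by voting trees. Finding an alternative of maximum score is also known to require querying almost all edges of a tournament [2]. Query bounds do not directly limit the size of a BE, since Xia's maximin refinement depends on every edge and has only $m(m-1)$ parameters.

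We borrow two proof ideas. Replicating votes to separate parameters by likelihood comes from Xia's impossibility proof for the strict Condorcet criterion [13, Lemmas 2 and 3]. Random restrictions come from circuit complexity [12, 6], where they have also been used to bound the number of monomials in threshold representations [7].

## 2 Preliminaries

Let $\mathcal A$ be a set of $m\ge3$ alternatives and $\mathcal L(\mathcal A)$ the set of linear orders on it. A *profile* $P$ is a nonempty finite multiset of linear orders. We write $P(a\succ b)$ for the number of votes ranking $a$ above $b$, and $w_P(a,b)=P(a\succ b)-P(b\succ a)$ for the *margin*.

The Copeland$_\alpha$ score of $a$ counts $1$ for each positive margin $w_P(a,b)$ and $\alpha$ for each zero margin. Copeland$_\alpha$ elects the alternatives of maximum score. A rule $r$ *refines* $r'$ if $r(P)\subseteq r'(P)$ for all $P$.

We call the $N$ unordered pairs of alternatives *edges*. Number them $1,\dots,N$ and give each a reference direction, so that a tournament is a vector $T\in\{\pm1\}^N$. Let $s_T(a)$ be the number of edges that $a$ wins in $T$. A profile is *tie-free* if no margin is zero, in which case it has a majority tournament.

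**Definition 1.** A rule $r$ has *ratio at least $\lambda$* if $s_T(a)\ge\lambda\max_b s_T(b)$ for every tie-free profile $P$, with majority tournament $T$, and every $a\in r(P)$. It has *error at most $\Delta$* if instead $s_T(a)\ge\max_bs_T(b)-\Delta$ for all such $P$ and $a$.

Every refinement of Copeland$_\alpha$ has ratio $1$ and error $0$.

**Definition 2.** A *framework* $\mathcal F$ consists of a finite set $\Theta$, a loss function $L:\Theta\times\mathcal A\to\mathbb R$, and for each $\theta\in\Theta$ a function $\pi_\theta:\mathcal L(\mathcal A)\to[0,1]$ of total mass at most $1$. Its *size* is $K=|\Theta|$. Its Bayesian estimator is
$$\mathrm{BE}_{\mathcal F}(P)=\arg\min_{a\in\mathcal A}\sum_{\theta\in\Theta}L(\theta,a)\prod_{V\in P}\pi_\theta(V).$$
The framework is *normalized over rankings* if every $\pi_\theta$ has total mass $1$.

This formula uses the uniform prior. Any other prior can be absorbed into $L$.

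We allow total mass below $1$ in order to include Condorcet's model. There a parameter is a tournament $W$, and
$$\pi_W(V)=\varphi^{\mathrm{Kd}(V,W)}/(1+\varphi)^N,$$
where $0<\varphi<1$ and $\mathrm{Kd}$ counts the edges on which $V$ and $W$ disagree. This is a distribution over tournaments, evaluated on votes that are linear orders. It is the normalization in [1, Definition 3].

The calculation behind Theorems 6 and 8 of [13] relies on this convention too, because it treats the normalizing constant as independent of $W$. A sum over rankings alone would depend on $W$. For $m=3$ it equals $1+2\varphi+2\varphi^2+\varphi^3$ for transitive $W$ and $3\varphi+3\varphi^2$ for cyclic $W$.

## 3 Restrictions of Frameworks

We first extract a combinatorial object from a framework, using profiles whose margins have widely separated magnitudes.

**Lemma 1.** *For every framework of size $K$ there are a nonempty set $X$ of at most $K+1$ points $x=(x_0,x_1,\dots,x_N)\in\mathbb R^{N+1}$, and vectors $c_x\in\mathbb R^{\mathcal A}$, with the following properties.*

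*(a) For all $a\ne b$, some $x\in X$ separates $a$ and $b$, meaning that $c_x(a)\ne c_x(b)$.*

*(b) Take any tournament $T$ and any ordering $i_1,\dots,i_N$ of the edges. List $X$ in decreasing lexicographic order of*
$$(x_0,\ T_{i_1}x_{i_1},\ \dots,\ T_{i_N}x_{i_N}).$$
*Call $a$ better than $b$ if $c_x(a)<c_x(b)$ at the first point that separates them. Then the best alternative belongs to $\mathrm{BE}_{\mathcal F}(P)$ for some tie-free profile $P$ with majority tournament $T$.*

**Proof:** As in McGarvey's construction [8], we control each margin separately. For each edge $i$, choose rankings $V_i,V_i'$ that differ only by swapping the two ends of $i$ in adjacent positions, with $V_i$ following the reference direction.

For $y\in\mathbb Z^N$ and an integer $t>\sum_i|y_i|$, define $P(t,y)$ as follows. Start with $t$ copies of every ranking. For each $i$, add $y_i$ to the multiplicity of $V_i$ and subtract $y_i$ from that of $V_i'$. The margin on edge $i$ is then $2y_i$, and every ranking occurs.

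A parameter that gives some ranking probability zero has likelihood zero on these profiles, so we discard it. Any other $\theta$ has likelihood $\exp(x_0t+\sum_{i\ge1}x_iy_i)$, where
$$x_0=\sum_V\ln\pi_\theta(V),\qquad x_i=\ln\pi_\theta(V_i)-\ln\pi_\theta(V_i').$$
Let $X'$ be the set of points obtained. Let $c_x(a)$ be the sum of $L(\theta,a)$ over the parameters that give $x$. On $P(t,y)$, the BE minimizes
$$\sum_{x\in X'}c_x(a)\exp\Big(x_0t+\sum_{i\ge1}x_iy_i\Big).\tag{1}$$

Set $t=R^{N+1}$ and $y_{i_j}=T_{i_j}R^{N+1-j}$ for a large integer $R$. If $x$ precedes $x'$ in the list, the difference of their exponents tends to $+\infty$ with $R$. So for large $R$, two alternatives are compared in (1) by the first point of $X'$ that separates them, and they tie if there is none.

Finally, obtain $X$ by adding one point $x^*$ whose coordinate $0$ is smaller than that of every point of $X'$, and let $c_{x^*}$ have distinct entries. This gives (a). The new point is last in every list, so it only breaks ties. This gives (b). □

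Fix such a set $X$. A *restriction* is a vector $\rho\in\{+1,-1,*\}^N$. Edge $i$ is *free* if $\rho_i=*$ and *fixed* otherwise. A tournament *extends* $\rho$ if it agrees with $\rho$ on the fixed edges.

For $T$ extending $\rho$, we always apply Lemma 1(b) with the fixed edges first and the free edges last, each group in increasing order of index. Let $\mathrm{win}(\rho,T)$ be the best alternative. By Lemma 1, it satisfies with respect to $T$ any ratio or error guarantee that the BE has.

**Definition 3.** Let $B\subseteq\mathcal A$ with $|B|\ge2$. Let $X_B$ be the set of points $x$ for which $c_x$ is not constant on $B$; it is nonempty by Lemma 1(a). The *filter* of $B$ under $\rho$ is the sequence $S_0\supseteq S_1\supseteq\dots\supseteq S_N$ defined as follows.

- $S_0$ is the set of maximizers of $x_0$ in $X_B$.
- If $i$ is free, then $S_i=S_{i-1}$.
- If $i$ is fixed, then $S_i$ is the set of maximizers of $\rho_ix_i$ in $S_{i-1}$.

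Put $F_B=S_N$. Let $J_B$ be the set of edges $i$ such that $x_i$ is not constant on $F_B$. Two members of $B$ lie in the same *block* of $B$ if no point of $F_B$ separates them.

Every edge of $J_B$ is free, and $B$ has at least two blocks. Splitting $\mathcal A$ into blocks, and these into their own blocks, produces a tree that depends on $\rho$ but not on $T$. The next lemma says that the branching at $B$ reads only the edges in $J_B$.

**Lemma 2.** *Let $T$ extend $\rho$.*

*(a) If $a,b\in B$ lie in different blocks, then which of them is better depends only on their blocks, the set $F_B$, and the entries of $T$ on $J_B$. In particular, $F_B$ and these entries determine the block containing the best member of $B$.*

*(b) If $B'\subseteq B$ has at least two members, all from different blocks of $B$, then the blocks of $B'$ are singletons.*

**Proof:** (a) Points outside $X_B$ separate no two members of $B$. Among the points of $X_B$, those of $F_B$ come first in the list. They agree in coordinate $0$ and on all edges outside $J_B$, so their order is determined by the entries of $T$ on $J_B$. Some point of $F_B$ separates $a$ and $b$, and $c_x$ is constant on each block for every $x\in F_B$. The claim follows.

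(b) We have $X_{B'}\subseteq X_B$, and $F_B$ meets $X_{B'}$. Hence $F_{B'}=F_B\cap X_{B'}$. Any two members of $B'$ are separated by a point of $F_B$, and that point lies in $X_{B'}$. □

A single sparse restriction makes all the sets $J_B$ small at once.

**Lemma 3.** *Let $0<\gamma<1$ and $\gamma m\ge6\ln m$. There is a restriction under which every alternative lies on at most $2\gamma m$ fixed edges, and*
$$|J_B|\le\frac2\gamma\big(\ln(K+1)+2|B|\ln m\big)\quad\text{for all }B\subseteq\mathcal A\text{ with }|B|\ge2.\tag{2}$$

**Proof:** Choose the $\rho_i$ independently, equal to $+1$ and $-1$ with probability $\gamma/2$ each, and to $*$ otherwise. By the Chernoff bound, the first condition fails with probability at most $me^{-\gamma m/3}\le1/3$.

Fix $B$ and consider its filter. Let $n_i$ count the free edges $j\le i$ for which $x_j$ is not constant on $S_{j-1}$. Then $|J_B|\le n_N$. Put
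$$z=\frac{1-\gamma/2}{1-\gamma}\ge e^{\gamma/2},\qquad M_i=|S_i|\,z^{n_i}.$$
Condition on $\rho_1,\dots,\rho_{i-1}$. If $x_i$ is constant on $S_{i-1}$, then $M_i=M_{i-1}$. Otherwise the maximizers and the minimizers of $x_i$ are disjoint subsets of $S_{i-1}$. In that case the conditional expectation of $M_i$ is at most
$$\big((1-\gamma)z+\gamma/2\big)M_{i-1}=M_{i-1}.$$

Since $S_N$ is nonempty, we obtain $\mathbb E\,e^{\gamma|J_B|/2}\le\mathbb E\,M_N\le K+1$. By Markov's inequality, (2) fails for $B$ with probability at most $m^{-2|B|}$. The sum over all $B$ is at most $\sum_{r\ge2}m^{-r}\le1/6$. So both conditions hold with positive probability. □

## 4 General Lower Bounds on Size

We begin with the main theorem.

**Theorem 1.** *Let $0<\varepsilon\le\frac12$. If the BE of a framework of size $K$ has ratio at least $\frac12+\varepsilon$, then*
$$\ln(K+1)\ge\frac{\varepsilon^3m^2}{8000}-2m\ln m.$$

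**Proof:** Let $\delta=\varepsilon/10\le1/20$. Suppose for contradiction that
$$\ln(K+1)+2m\ln m<\delta^3m^2/8.$$
This forces $\delta m\ge12\ln m$, so Lemma 3 applies with $\gamma=\delta/2$. It gives a restriction $\rho$ with at most $\delta m$ fixed edges at each alternative, and with $|J_B|<\delta^2m^2/2$ for every $B$. Hence, for each $B$, fewer than $\delta m$ alternatives lie on more than $\delta m$ edges of $J_B$.

Call a tournament *flat* if it extends $\rho$ and all its scores are at most $(\frac12+3\delta)m$.

*Claim.* Let $T$ be flat and $|B|\ge2$. If $\mathrm{win}(\rho,T)$ lies in a block $C$ of $B$, then $|B\setminus C|\le\delta m$.

Suppose not. Then some $b\in B\setminus C$ lies on at most $\delta m$ edges of $J_B$. Obtain $T'$ from $T$ by letting $b$ win all its free edges outside $J_B$. Then
$$s_{T'}(b)\ge m-1-2\delta m\ge(1-3\delta)m,$$
and no other score increases. By Lemma 2(a), the best member of $B$ still lies in $C$, so $\mathrm{win}(\rho,T')\ne b$. The score of $\mathrm{win}(\rho,T')$ is therefore at most
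$$(\tfrac12+3\delta)m<(\tfrac12+10\delta)(1-3\delta)m\le(\tfrac12+\varepsilon)\,s_{T'}(b).$$
This contradicts the ratio and proves the claim.

Now put $B_0=\mathcal A$. While $|B_j|>2\delta m$, let $B_{j+1}$ be a largest block of $B_j$. The process ends at a set $D$ with $|D|\le2\delta m$, and $D$ does not depend on any tournament.

For every flat $T$ we have $\mathrm{win}(\rho,T)\in D$. Indeed, suppose this alternative lies in $B_j$ and $|B_j|>2\delta m$. By the claim, its block contains more than half of $B_j$, so that block is $B_{j+1}$.

It remains to make all of $D$ weak. Start from a regular or near-regular tournament, whose scores are at most $m/2$. Let every member of $D$ lose to every nonmember. Then reset the fixed edges according to $\rho$, and call the result $T$.

Scores outside $D$ are at most $m/2+2\delta m+\delta m$, and scores inside $D$ are at most $3\delta m$. Thus $T$ is flat, and $\mathrm{win}(\rho,T)$ has score at most $3\delta m<(m-1)/4$. Every tournament has a score of at least $(m-1)/2$, so this contradicts the ratio. □

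**Corollary 1.** *The BE of a framework of size at most $m!$ cannot have ratio greater than $\frac12+29(\ln m/m)^{1/3}$. This applies to Mallows' model with fixed dispersion, under any prior and loss. It also applies to every neutral framework with parameter connectivity.*

**Proof:** Since $\ln(m!+1)\le m\ln m$, Theorem 1 gives $\varepsilon^3\le24000\ln m/m$. The parameters of Mallows' model are the $m!$ rankings. Parameter connectivity [13, Section 3] says that the permutations of $\mathcal A$ act transitively on $\Theta$, which implies $|\Theta|\le m!$. □

For small additive error, a dense restriction gives the exact leading term of the exponent. We use a theorem of Schrijver [11]: a loopless $2d$-regular graph on $m$ vertices has at least $\big(2^{-d}\binom{2d}{d}\big)^m$ orientations in which every vertex has out-degree $d$.

**Theorem 2.** *Let $\Delta\ge0$ be an integer. If the BE of a framework of size $K$ has error at most $\Delta$, then*
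$$\log_2K\ge\binom m2-m(3\Delta+14+\log_2m).$$
*In particular, the bound with $\Delta=0$ holds whenever the BE refines some Copeland$_\alpha$.*

**Proof:** Put $u=\Delta+4$ and $k=2u+1$. We may assume $m>2k+2$, since otherwise the bound is negative.

Identify $\mathcal A$ with $\mathbb Z_m$. Let $H$ consist of the edges $\{a,a+j\}$ for $1\le j\le k$, together with the matching $\{a,a+m/2\}$ if $m$ is even. The remaining edges form a regular graph $G$ of even degree $2d$. Let $H_0$ be an orientation of $H$ in which each $a$ beats $a+1,\dots,a+k$.

We consider restrictions that fix exactly the edges of $G$. Call such a restriction $\rho$ *balanced* if every alternative wins $d$ fixed edges. In the tournament formed by a balanced $\rho$ and $H_0$, all scores lie in $\{\beta,\beta+1\}$, where $\beta=d+k$.

Call an edge $i\in G$ *idle* for $\rho$ if $x_i$ is constant on the set $S_{i-1}$ in the filter of $\mathcal A$. By induction on $i$, reversing any collection of idle edges leaves the whole filter unchanged.

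*Claim.* If $\rho$ is balanced, every alternative lies on fewer than $2u$ idle edges.

Suppose $Y$ is a set of $2u$ idle edges at $b$, and let $j$ be the number of them that $b$ wins in $\rho$. Choose an alternative $a$ in a different block of $\mathcal A$ from $b$. In $H_0$, reverse $u$ edges lost by $a$ and $j$ edges lost by $b$, none of them equal to $\{a,b\}$. This is possible because each alternative loses at least $2u+1$ edges in $H_0$. Call the new orientation $H_1$.

Obtain $\rho^-$ from $\rho$ by letting $b$ lose all of $Y$, and $\rho^+$ by letting $b$ win all of $Y$. Let $T^\pm$ be the tournament formed by $\rho^\pm$ and $H_1$. The scores are as follows.

- The score of $b$ is at most $\beta+1$ in $T^-$ and at least $\beta+2u$ in $T^+$.
- The score of $a$ lies between $\beta+u-1$ and $\beta+u+2$ in both tournaments.
- Every other score is at most $\beta+2$ in both tournaments.

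So $a$ leads all other alternatives by more than $\Delta$ in $T^-$, and $b$ does so in $T^+$. The error guarantee forces $\mathrm{win}(\rho^-,T^-)=a$ and $\mathrm{win}(\rho^+,T^+)=b$. But the two restrictions give the same set $F_{\mathcal A}$, and the two tournaments agree on all free edges. By Lemma 2(a), $a$ and $b$ lie in the same block. This contradiction proves the claim.

Now choose the orientation $\rho$ of $G$ uniformly at random. Let $n_i$ count the non-idle edges of $G$ with index at most $i$. At a non-idle edge, the two possible values of $S_i$ are disjoint subsets of $S_{i-1}$. Hence $|S_i|2^{n_i}$ is a supermartingale, and
$$\mathbb E\,2^{n_N}\le K+1\le2K.$$

By the claim, $n_N\ge|G|-um$ whenever $\rho$ is balanced. Since $|G|=dm$, Schrijver's theorem shows that $\rho$ is balanced with probability at least
$$\Big(4^{-d}\tbinom{2d}{d}\Big)^m\ge(2d+1)^{-m}\ge m^{-m}.$$
Using $|G|\ge N-(k+\frac12)m$, we conclude that
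$$1+\log_2K\ge N-(k+\tfrac12+u)m-m\log_2m=N-m(3\Delta+13.5+\log_2m).$$
The theorem follows. □

Below one half, exponentially many parameters are still needed.

**Theorem 3.** *For a framework of size $K$, let $\Lambda=\ln(K+1)+2\ln m$. On some tie-free profile, its BE elects an alternative of Copeland score at most $8\sqrt{m\Lambda}$. Consequently, ratio at least $\lambda>0$ requires*
$$\ln(K+1)\ge\frac{\lambda^2(m-2)}{256}-2\ln m.$$

**Proof:** The first statement is trivial if $\Lambda\ge m/64$, so assume otherwise. Put $s=\sqrt{m\Lambda}$ and $\gamma=2s/m$. Then $\gamma<1/4$ and $\gamma m>16\Lambda>6\ln m$. Lemma 3 gives a restriction $\rho$ with at most $4s$ fixed edges at each alternative, and with $|J_B|\le2\Lambda|B|/\gamma=s|B|$ for all $B$.

We maintain a set $B$ of alternatives and a set $Q$ of oriented free edges. Call $T$ *admissible* if it extends $\rho$ and agrees with $Q$. We keep two invariants:

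1. $\mathrm{win}(\rho,T)\in B$ for every admissible $T$.
2. $\sum_{a\in B}\deg_Q(a)\le4s$, where $\deg_Q(a)$ counts the edges of $Q$ at $a$.

Initially $B=\mathcal A$ and $Q=\emptyset$. While $|B|\ge2$, let $C_1,\dots,C_r$ be the blocks of $B$ that contain $\mathrm{win}(\rho,T)$ for some admissible $T$. If $r=1$, replace $B$ by $C_1$.

If $r\ge2$, choose $a_l\in C_l$ for each $l$ and put $B'=\{a_1,\dots,a_r\}$. By Lemma 2(a), for admissible $T$ we have $\mathrm{win}(\rho,T)\in C_l$ exactly when $a_l$ is the best member of $B'$. By Lemma 2(b) and then 2(a) applied to $B'$, that best member depends only on the entries of $T$ on $J_{B'}$.

Let $Q'$ be the edge set $Q\cup J_{B'}$. Since $|J_{B'}|\le sr$, some block $C_l$ satisfies
$$\sum_{a\in C_l}\deg_{Q'}(a)\le\frac{4s+2sr}{r}\le4s.$$
Orient $Q'$ according to an admissible tournament whose best alternative lies in $C_l$. Replace $(B,Q)$ by $(C_l,Q')$. Both invariants are preserved.

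The set $B$ shrinks at every step, so eventually $B=\{a\}$. Take an admissible $T$ in which $a$ loses each of its edges that is neither fixed nor in $Q$. Then $\mathrm{win}(\rho,T)=a$ and $s_T(a)\le8s$. Lemma 1 gives the required profile.

Finally, ratio at least $\lambda$ implies $8\sqrt{m\Lambda}\ge\lambda(m-1)/2$. Squaring and using $(m-1)^2\ge m(m-2)$ gives the second statement. □

## 5 New Bayesian Estimators for Copeland

All our constructions use the quantities
$$q_{ac}=\frac{\varphi^{P(c\succ a)}}{\varphi^{P(c\succ a)}+\varphi^{P(a\succ c)}}=\frac1{1+\varphi^{w_P(a,c)}}.$$
Note that $q_{ac}+q_{ca}=1$. Because margins are integers, for every profile we have
$$q_{ac}>1-\varphi\ \text{ if }w_P(a,c)>0,\qquad q_{ac}=\tfrac12\ \text{ if }w_P(a,c)=0,\qquad q_{ac}<\varphi\ \text{ if }w_P(a,c)<0.\tag{3}$$

For $\kappa\ne0$, define the *exponential Borda loss* by
$$L_\kappa(W,a)=-e^{\kappa s_W(a)}/\kappa,$$
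and put $L_0(W,a)=-s_W(a)$. Up to an additive constant, $L_0$ is the Borda loss of [13]. We show that the tie value $\alpha$ is controlled by the risk attitude $\kappa$.

**Theorem 4.** *For every $m$ and every $\alpha\in[0,1]$, there is a $\kappa$ such that, for all sufficiently small $\varphi$, the BE of Condorcet's model (normalized over tournaments) with loss $L_\kappa$ refines Copeland$_\alpha$. This BE is neutral and monotone.*

**Proof:** The likelihood factors over edges. So under the posterior the edges of $W$ are independent, and $a$ beats $c$ with probability $q_{ac}$. Therefore
$$\mathbb E\big[e^{\kappa s_W(a)}\mid P\big]=\prod_{c\ne a}(1-q_{ac}+q_{ac}e^\kappa).$$
For either sign of $\kappa$, and also for $\kappa=0$, it follows that
$$\mathrm{BE}(P)=\arg\max_a\sum_{c\ne a}g_\kappa(q_{ac}),\qquad g_\kappa(q)=\frac{\ln(1-q+qe^\kappa)}{\kappa},\quad g_0(q)=q.\tag{4}$$
The function $g_\kappa$ is continuous and increasing, with $g_\kappa(0)=0$ and $g_\kappa(1)=1$. Neutrality is clear from (4). Raising $a$ in some votes weakly increases the sum for $a$ and weakly decreases every other sum, which gives monotonicity.

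The value $g_\kappa(\frac12)$ is continuous in $\kappa$. It tends to $0$ as $\kappa\to-\infty$ and to $1$ as $\kappa\to+\infty$. For $0<\alpha<1$, choose $\kappa$ with $g_\kappa(\frac12)=\alpha$. By (3), the sum in (4) converges to the Copeland$_\alpha$ score as $\varphi\to0$, uniformly over all profiles. Only finitely many scores are possible. So for small $\varphi$, every maximizer in (4) has maximum Copeland$_\alpha$ score.

For the endpoints, note that an alternative has at most $m-1$ ties. Hence Copeland$_{1/m}$ refines Copeland$_0$, and Copeland$_{1-1/m}$ refines Copeland$_1$. The previous case applies to both. □

Ignoring a regular graph of edges trades size for additive error.

**Proposition 1.** *For every integer $0\le\Delta\le m-1$, there is a framework of size $2^{N-m\lfloor\Delta/2\rfloor}$, normalized over tournaments, whose BE has error at most $\Delta$.*

**Proof:** Identify $\mathcal A$ with $\mathbb Z_m$. Let $H$ consist of the $m\lfloor\Delta/2\rfloor$ edges $\{a,a+j\}$ with $1\le j\le\lfloor\Delta/2\rfloor$. A parameter $W$ is an orientation of the edges outside $H$. A vote is generated edge by edge, independently. An edge outside $H$ agrees with $W$ with probability $1/(1+\varphi)$, and an edge of $H$ is a fair coin. The loss of $a$ is minus its number of wins in $W$.

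The BE maximizes the sum of $q_{ac}$ over the edges $\{a,c\}\notin H$. Take $\varphi=1/(2m)$. By (3), on a tie-free profile this sum differs by less than $\frac12$ from the number of majority wins of $a$ outside $H$. Every winner therefore maximizes that number. Each alternative lies on at most $\Delta$ edges of $H$, so the error is at most $\Delta$. □

To attain ratio one half, a parameter only needs to describe the contests of a single alternative.

**Definition 4.** In the *pivot framework*, a parameter is a pair $(a,S)$ with $a\in\mathcal A$ and $S\subseteq\mathcal A\setminus\{a\}$. For a ranking $V$, let $D$ be the set of alternatives ranked below $a$, and put
$$\pi_{(a,S)}(V)=\frac{\varphi^{|D\triangle S|}}{(1+\varphi)^{m-1}\,|D|!\,(m-1-|D|)!}.$$
The loss $L((a,S),b)$ is $\frac{m-1}2-|S|$ if $b=a$, and $0$ otherwise.

**Theorem 5.** *The pivot framework has size $m2^{m-1}$ and is normalized over rankings. For $\varphi\le1/(2m)$, every winner of its BE has Copeland$_{0.5}$ score at least $(m-1)/2$. In particular, the BE has ratio at least $\frac12$.*

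**Proof:** Each set $D$ arises from exactly $|D|!\,(m-1-|D|)!$ rankings, and $\sum_D\varphi^{|D\triangle S|}=(1+\varphi)^{m-1}$. This proves normalization.

Let $p_a>0$ be the posterior probability that the first component of the parameter is $a$. The denominator in Definition 4 does not depend on $S$. So, conditioned on the first component being $a$, the events $c\in S$ are independent with posterior probabilities $q_{ac}$. The expected loss of $a$ is therefore
$$p_a\Big(\frac{m-1}2-\sum_{c\ne a}q_{ac}\Big).$$

The expressions in parentheses sum to zero over all $a$, so the minimum expected loss is at most zero. Every winner thus satisfies $\sum_{c\ne a}q_{ac}\ge(m-1)/2$. By (3), this sum differs from the Copeland$_{0.5}$ score by less than $\frac12$. That score is a multiple of $\frac12$, so it is at least $(m-1)/2$. No score exceeds $m-1$, which gives the ratio. □

Combining Sections 4 and 5 answers Q1 and Q2.

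**Corollary 2.** *Among all frameworks in the sense of Definition 2, as $m\to\infty$, the least size needed for the BE*

- *to have ratio at least $\lambda$ is $2^{\Theta(m)}$ for fixed $\lambda\in(0,\frac12]$, and $2^{\Theta(m^2)}$ for fixed $\lambda\in(\frac12,1]$;*
- *to have error at most $\Delta$ is $2^{\binom m2-\Theta(m\Delta)}$ for integers $\log_2m\le\Delta\le m-1$;*
- *to refine Copeland$_\alpha$ is between $2^{\binom m2-O(m\log m)}$ and $2^{\binom m2}$, for every $\alpha\in[0,1]$.*

## 6 Future Work

Three questions remain open here. First, our constructions above one half are normalized over tournaments. Can a finite framework normalized over rankings achieve a fixed ratio above one half for all $m$? By Theorem 1, it would need $2^{\Omega(m^2)}$ parameters. Second, Lemma 1 uses a number of voters that depends on the framework, and it would be useful to know the least size when the electorate is bounded. Third, we have not determined the correct dependence on $\varepsilon$ in Theorem 1.
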